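\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{defin}[prop]{Definition}
\newtheorem{hypo}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\textbf{NP versus the Existential Theory of the Reals in Regularized Bilevel Pricing, and Application to Mixed Logit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
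A retailer prices a menu of contracts for several customer segments, whose choices are smoothed by a separable, strictly convex, piecewise smooth regularizer. The entropy gives the mixed logit model. Jacquet, van Ackooij, Alasseur and Gaubert proposed a quadratic regularizer as a more tractable substitute. We identify an advantage that, unless $\NP=\ER$, only piecewise quadratic regularizers have. For these, with data in a fixed number field, deciding whether a profit target can be exceeded is in NP. For every other regularizer, this problem is hard for the existential theory of the reals ($\ER$), and so is locating an optimal menu within a constant distance. Here prices range over a polytope, and costs may involve finitely many real constants that depend on the regularizer. The constants are rational for logit. They are algebraic for semialgebraic regularizers, where we obtain a complete dichotomy. We then turn to mixed logit pricing with zero costs, a common price sensitivity, no price constraints and at most two products per segment. Given rational choice probabilities at a uniform price, it is $\ER$-hard to decide whether this price can be improved. With segment weights in $\Q(e)$, it is $\ER$-hard to compute optimal prices within $1/3$. These results concern exact optimality and the position of the optimum, not additive approximation of the profit.
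\end{abstract}

\textbf{Keywords:} Bilevel pricing, Regularization, Mixed logit, Existential theory of the reals.

\section{Introduction}

\subsection{Context}
When every customer takes the offer of highest utility, the profit of a seller is a discontinuous function of the prices. Maximizing it is the unit-demand envy-free pricing problem, which is APX-hard (Guruswami et al., 2005). The discontinuities disappear if a strictly convex term $\sum_w\varphi(y_w)$ in the choice probabilities is added to the objective of the customer. This is the additive perturbed utility model of Fudenberg et al.\ (2015). It contains the logit model, as well as the sparse responses induced by Tsallis entropies (Blondel et al., 2020).

Most of the pricing literature deals with logit. The profit is not concave in prices (Hanson \& Martin, 1996). It is concave in market shares for one segment (Li \& Huh, 2011), but not for several (Li et al., 2019). Van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation schemes that are exponential in the number of segments. Zhu et al.\ (2026) prove NP-hardness for two segments and discrete prices.

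The difficulty of solving logit models to guaranteed optimality led Jacquet et al.\ (2021) to take $\varphi$ quadratic. The response is then governed by a polyhedral complex, and the pricing problem is exactly a quadratic program with complementarity constraints (QPCC). The same choice has since been made for time-of-use tariffs (Bulaich Mehamdi et al., 2026). However, Jacquet et al.\ also show that their model is APX-hard, so the usual hardness notions do not tell it apart from logit. Two questions remain. Is the quadratic model really easier, or has a comparable exact reformulation of logit pricing simply not been found? And could some other regularizer do equally well?

\subsection{Contribution}
We answer both questions in terms of the class $\ER$ of problems that reduce to deciding whether a system of polynomial equations has a real solution. This class contains NP and is widely believed to be larger.

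First, we classify the separable, piecewise smooth regularizers in the multi-attribute model of Jacquet et al.\ (2021). If $\varphi$ is piecewise quadratic and all data lie in a fixed number field, some optimal menu has polynomial size and the decision problem is in NP (Proposition~\ref{prop:np}). If $\varphi$ is not piecewise quadratic, the decision problem is $\ER$-hard. So is finding any menu within a constant distance of an optimal one, and every profitable menu may need exponentially many digits (Theorem~\ref{thm:main}). The hard instances have a fixed number of contracts, and their costs involve finitely many constants that depend on $\varphi$. For semialgebraic $\varphi$, this gives a dichotomy between membership in NP and $\ER$-completeness (Corollary~\ref{cor:dich}). For logit, all data are rational and two contracts suffice. Hence logit pricing has no exact reformulation as a bounded rational QPCC, computable in polynomial time, unless $\NP=\ER$.

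Second, we show that the hardness of logit does not come from costs, constraints or multiple attributes. We take zero costs, unconstrained prices and a common price sensitivity, and we let each segment consider at most two products. Given rational choice probabilities at a uniform price, it is $\ER$-hard to decide whether this price can be improved, either globally or locally. If the segment weights may lie in $\Q(e)$, computing optimal prices within $1/3$ is also $\ER$-hard (Theorem~\ref{thm:logit}). We know of no earlier $\ER$-hardness result for these models.

The separation concerns exact optimality and the position of the optimum. On a polytope, polynomially many digits still give the logit profit within $2^{-n}$, by Lipschitz continuity.

Several earlier ideas enter the proofs. The closest work is that of Miltzow and Schmiermann (2024), who show that curved \emph{constraints} lead to $\ER$-hardness by using Taylor expansions at doubly exponentially small scales. We work at the same scales. The use of quartic forms to make local optimality hard goes back to Murty and Kabadi (1987). Repeated squaring is a standard device; see Schaefer and \v{S}tefankovi\v{c} (2024) for strict inequalities and Bienstock et al.\ (2023) for the size of solutions. The distinction between an almost-solution and a point near a solution was put forward, for equilibria, by Etessami and Yannakakis (2010). In pricing, the choice probabilities cannot be constrained. They enter only through the objective, and with positive weights. The new ingredients deal with this: a rigidity property of regularized responses (Proposition~\ref{prop:rigid}), and the construction of logit populations with prescribed Taylor expansions and a global bound on the revenue (Proposition~\ref{prop:real}).

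Section~\ref{sec:prelim} sets up the model and the problem from which we reduce. Section~\ref{sec:class} contains the classification, and Section~\ref{sec:logit} the application to unconstrained mixed logit. Two technical proofs are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The probability simplex on $\{0,\dots,W\}$ is $\Delta_{W+1}$, and $\sigma(t)=1/(1+e^{-t})$. Semialgebraic always means semialgebraic over $\Q$.

\subsection{Regularized model}
There are $W$ contracts with $H$ attributes each, and $S$ segments with weights $\rho_s\geq0$. A menu $x=(x_w)_{w\in[W]}$ is chosen in a nonempty polytope $X\subset\R^{W\times H}$, given by linear inequalities. For contract $w$, segment $s$ has a consumption vector $E_{sw}\in\R^H_{\geq0}$, a reservation bill $R_{sw}$ and a service cost $C_{sw}$. Its disutility is
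\[
V_{sw}(x)=\langle E_{sw},x_w\rangle-R_{sw},
\]
and $V_{s0}=0$ for the no-purchase option.

\begin{hypo}\label{hyp}
The regularizer $\varphi:[0,1]\to\R$ is continuous and strictly convex. Finitely many breakpoints cut $(0,1)$ into open intervals, called \emph{pieces}, on which $\varphi$ is $C^\infty$ and $\varphi''>0$.
\end{hypo}

This assumption is in force throughout. It covers $y\log y$, the powers $y^\alpha$ with $\alpha>1$, and all continuous, strictly convex semialgebraic functions. We call $\varphi$ \emph{piecewise quadratic} if $\varphi'''=0$ on every piece. The lower response and the profit are
\begin{gather}
y(V)=\argmin_{y\in\Delta_{W+1}}\ \sum_{w=0}^W\bigl(V_wy_w+\varphi(y_w)\bigr),\label{eq:lower}\\
\pi(x)=\sum_{s\in[S]}\rho_s\sum_{w\in[W]}\bigl(V_{sw}(x)+R_{sw}-C_{sw}\bigr)\,y_w(V_s(x)).\label{eq:profit}
\end{gather}
Both are continuous. The rationality parameter $\beta$ has been set to $1$ by the choice of the monetary unit. The model of Jacquet et al.\ (2021) is $\varphi(y)=y^2$, and mixed logit is $\varphi(y)=y\log y$.

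\begin{defin}
The problem \textsc{Exceed} asks whether $\max_X\pi$ is larger than a given rational target. The problem $\delta$-\textsc{Locate} asks for a rational vector at distance less than $\delta$, in the supremum norm, from some optimal menu.
\end{defin}

We call $\delta$-\textsc{Locate} $\ER$-hard if an $\ER$-complete problem can be decided in polynomial time from any valid output on a single instance.

\subsection{The class $\ER$ and quartic forms}
One has $\NP\subseteq\ER\subseteq\mathrm{PSPACE}$ (Canny, 1988), and a recent preprint lowers the upper bound to the counting hierarchy (OpenAI, 2026). We rely on two published facts.

The first is that it is $\ER$-complete to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball (Schaefer, 2013). Write the ball as a quadratic equation with a slack variable, and homogenize. It follows that it is $\ER$-hard to decide whether integer quadratic forms $q_1,\dots,q_k$ have a common zero $\omega\in\R^n\setminus\{0\}$. We call such a system \emph{feasible}, and denote its encoding size by $L$.

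The second is a case of the main bound of Jeronimo et al.\ (2013). There is a polynomial $m_0\geq1$ such that every infeasible system satisfies
\begin{equation}\label{eq:sep}
\sum_iq_i(\omega)^2\geq2^{-2^{m_0(L)}}\qquad\text{whenever }|\omega|=1.
\end{equation}

\begin{lemma}\label{lem:quartic}
Let $m\geq m_0(L)$ and $b=2^{-2^{m+1}}$. In time polynomial in $L$ and $m$, one can compute integer quartic forms $Q$ and $Q'$ with the following properties.
\begin{enumerate}
\item For all $\xi$, $Q(\xi)\leq4b^2\|\xi\|^4$.
\item If the system is infeasible, then $Q\leq0$. If it is feasible, then $Q(\xi^*)=b^2$ for some $\|\xi^*\|\leq1$.
\item The form $Q'$ takes a positive value, and $Q'(\xi')\leq4b^{16}\|\xi'\|^4$ for all $\xi'$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quartic}.
\end{proof}

The polarization identity $24\,t_1t_2t_3t_4=\sum_{T\subseteq[4]}(-1)^{|T|}(\sum_{i\in T}t_i)^4$ gives in polynomial time a decomposition
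\begin{equation}\label{eq:powers}
Q=\sum_jc_j\,\ell_j^4 .
\end{equation}
Here the $c_j$ are nonzero rationals, and each $\ell_j$ is a nonzero linear form whose coefficients are nonnegative integers of sum at most $4$. We include the two terms $\xi_i^4$ and $-\xi_i^4$ for every variable, so that $\sum_j|c_j|\ell_j(\xi)^6\geq\|\xi\|^6$. We decompose $Q'$ in the same way.

\section{Classification of the Regularizers}\label{sec:class}

\subsection{Piecewise quadratic regularizers}
The easy side combines the KKT reformulation of Jacquet et al.\ (2021) with the argument of Vavasis (1990) for quadratic programming.

\begin{prop}\label{prop:np}
Let $\varphi$ be piecewise quadratic. Suppose that its coefficients, its breakpoints and the data lie in a fixed real number field $\K$. Then some optimal menu has coordinates in $\K$ and polynomial size, and \textsc{Exceed} is in NP.
\end{prop}
\begin{proof}
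Extend the last piece of $\varphi$ beyond $1$, and set $\varphi=+\infty$ on the negative numbers. The graph of $\partial\varphi$ is a finite union of segments and half-lines defined over $\K$. A vector $y_s\in\Delta_{W+1}$ is the response of segment $s$ if and only if some $\mu_s$ satisfies
\begin{equation}\label{eq:kkt}
\mu_s-V_{sw}(x)\in\partial\varphi(y_{sw}),\qquad w=0,\dots,W.
\end{equation}
Choosing one segment or half-line for each pair $(s,w)$ defines a polyhedron in $(x,y,\mu)$. It is bounded, because each $y_s$ has a coordinate in $[1/(W+1),1]$, where $\partial\varphi$ is bounded. The profit is a quadratic function of $(x,y)$.

Take a polyhedron that contains an optimum, and in it an optimum lying on a face of least dimension. The gradient along this face vanishes there. The Hessian along the face is nonsingular: otherwise the profit would be constant on a line, which would meet a smaller face. The optimum is therefore the unique solution of a linear system of polynomial size over $\K$, and Cramer's rule bounds its size. The triple $(x,y,\mu)$ is the certificate.
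\end{proof}

With rational data, an optimal menu can thus be computed exactly by binary search with an NP oracle.

\subsection{Rigidity of the lower response}
Our reduction needs six nonvanishing derivatives of the response, which is more than nonlinearity. It may also need several contracts. For instance, $\varphi(y)=y^3$ gives a piecewise affine response when $W=1$.

\begin{prop}[Rigidity]\label{prop:rigid}
Suppose that $\varphi$ is not piecewise quadratic. Then there exist $W$, a contract $w^*\in[W]$ and vectors $V^\circ,d\in\Q^W$ with $\|d\|=1$, such that $y$ is smooth near $V^\circ$ and
\[
\eta(t):=y_{w^*}(V^\circ+td)\qquad\text{satisfies}\qquad\eta^{(i)}(0)\neq0\quad\text{for }i=0,\dots,6 .
\]
\end{prop}
\begin{proof}
Adding a constant to all disutilities does not change~\eqref{eq:lower}. We may therefore regard $y$ as a function of an unnormalized utility vector $v=-V\in\R^{W+1}$.

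Call $\bar y\in\Delta_{W+1}$ \emph{regular} if each of its coordinates lies in a piece. Let $\psi_w$ be the inverse of $\varphi'$ on the piece of $\bar y_w$. By~\eqref{eq:kkt} and the implicit function theorem, near $\bar v=(\varphi'(\bar y_w))_w$ we have
\[
y_w(v)=\psi_w(v_w+\mu(v)),
\]
where $\mu$ is smooth, $\mu(\bar v)=0$, and $\mu$ is determined by $\sum_wy_w=1$.

Assume that, for every $W$ and every regular $\bar y$, the response is a polynomial of degree at most $5$ near $\bar v$. We show in three steps that $\varphi$ is piecewise quadratic. Let $I$ be the intersection of the first piece with $(0,1/7)$, and let $\psi$ be the inverse of $\varphi'$ on $I$.

\emph{Step 1: $\psi$ is a polynomial.} Give options $1,\dots,7$ the probability $p\in I$, and option $0$ the probability $1-7p$. This point is regular for all but finitely many $p$. Put $u=\varphi'(p)$ and let $\zeta$ be a primitive seventh root of unity. In the formal Taylor series at $\bar v$, substitute $v_w=u+t\zeta^w$ for $w\in[7]$, and keep $v_0=\bar v_0$. Since $\sum_{w\in[7]}\zeta^{wj}=0$ for $1\leq j\leq6$, the equation for $\mu$ becomes
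\[
7\psi(u+\mu)+\psi_0(\bar v_0+\mu)=1+O(t^7).
\]
The left side has a positive derivative in $\mu$, so $\mu=O(t^7)$. Hence $y_7=\psi(u+t)+O(t^7)$. As $y_7$ has degree at most $5$ in $t$, we get $\psi^{(6)}(u)=0$. By continuity this holds on all of $\varphi'(I)$.

\emph{Step 2: $\psi$ is affine.} Suppose that $\psi$ has degree $k\geq2$ and leading coefficient $\alpha$. Take $n$ equally likely options, where $k$ divides $n$ and $1/n\in I$. Put $u=\varphi'(1/n)$ and substitute $v_w=u+t\zeta^w$, where $\zeta$ is now a primitive $k$-th root of unity. Expanding $\psi$ around $u+\mu$ gives
\[
\frac1n=\frac1n\sum_wy_w=\psi(u+\mu)+\alpha t^k,
\qquad
\frac1n\sum_w\zeta^wy_w=\frac{t^{k-1}}{(k-1)!}\,\psi^{(k-1)}(u+\mu).
\]
The $y_w$ are polynomials in $t$, and $\psi^{(k-1)}$ is affine and nonconstant. By the second identity, the power series $\mu(t)$ is a polynomial. Comparing degrees in the first identity shows that $\mu$ has degree exactly one. But differentiating that identity at $t=0$ gives $\psi'(u)\mu'(0)=0$, with $\psi'(u)>0$. This is a contradiction. So $\varphi'$ is affine on $I$, with some slope $c>0$.

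\emph{Step 3: all pieces are quadratic.} Let $p$ lie in any piece, and let $n$ be so large that $(1-p)/n\in I$. Give one option the utility $t$, and $n$ other options the utility $0$. When the probability $y$ of the first option is near $p$, it solves
\[
t=T_n(y):=\varphi'(y)-\varphi'\Bigl(\frac{1-y}{n}\Bigr)=\varphi'(y)+\frac{c}{n}\,y+\text{const}.
\]
By assumption, the local inverse $P_n$ of $T_n$ is a polynomial, and so is $P_{n+1}$. We have $T_{n+1}(y)=T_n(y)+\kappa y+\kappa'$ with $\kappa\neq0$, hence
\[
P_{n+1}\bigl(t+\kappa P_n(t)+\kappa'\bigr)=P_n(t).
\]
If $\deg P_n\geq2$, this forces $\deg P_{n+1}=1$. Thus $T_n$ or $T_{n+1}$ is affine near $p$, and $\varphi'''(p)=0$.

The assumption is therefore false. Along some line, in a region where $y$ is smooth, some $y_{w^*}$ has a nonzero sixth derivative. We can take $w^*\neq0$, because $y_0=1-\sum_{w\geq1}y_w$. By Rolle's theorem, the derivatives of lower order have finitely many zeros nearby on this line, so all seven are nonzero at some point. We normalize $V_0=0$. The conditions are open and are unaffected by rescaling $d$, so $V^\circ$ and $d$ can be taken rational with $\|d\|=1$.
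\end{proof}

\subsection{Prescribing the profit of a group of segments}
We fix the objects given by Proposition~\ref{prop:rigid}, and put $\gamma(t)=\sum_{w\in[W]}(V^\circ_w+td_w)\,y_w(V^\circ+td)$. Consider seven segments of weight one, indexed by $i\in[7]$. Segment $i$ has disutilities $V^\circ+it\,d$. Its difference $R_{iw}-C_{iw}$ equals $K_i$ for $w=w^*$, and $0$ otherwise. We call this group a \emph{block} with argument $t$. By~\eqref{eq:profit}, its profit is
\[
g(t)=\sum_{i=1}^7\bigl(\gamma(it)+K_i\,\eta(it)\bigr).
\]

\begin{lemma}\label{lem:block}
There are three blocks, with profits $g_+$, $g_-$, $g_0$, and a rational $\delta\in(0,1]$, such that $g_0(0)=0$ and, for $|t|\leq4\delta$,
\[
\pm t^4-3t^6\leq g_\pm(t)\leq\pm t^4-t^6,\qquad g_0''(t)\geq1 .
\]
Their constants $K_i$ lie in the field generated by the derivatives of $\gamma$ and $\eta$ at $0$ of orders $0$ to $6$.
\end{lemma}
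\begin{proof}
We have $g^{(k)}(0)=\sum_ii^k\bigl(\gamma^{(k)}(0)+K_i\eta^{(k)}(0)\bigr)$. The Vandermonde matrix $(i^k)_{0\leq k\leq6,\,i\in[7]}$ is invertible, and no $\eta^{(k)}(0)$ vanishes. So the Taylor polynomial of $g$ of order $6$ can be prescribed by solving a linear system in the $K_i$. We prescribe $t^4-2t^6$, $-t^4-2t^6$ and $t^2$, and take $\delta$ small.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\varphi$ satisfy Assumption~\ref{hyp} and not be piecewise quadratic. There exist an integer $W$, a number $\delta>0$ and a finite set $\Lambda\subset\R$, depending only on $\varphi$, with the following property. On the instances with $W$ contracts, rational $E,R,\rho,X$, and all differences $R_{sw}-C_{sw}$ in $\Lambda$:
\begin{enumerate}
\item \textsc{Exceed} is $\ER$-hard, even for the target $0$;
\item $\delta$-\textsc{Locate} is $\ER$-hard;
\item for all large $m$, there is an instance of size polynomial in $m$ whose optimal profit is positive, and in which every rational menu of positive profit has at least $2^m$ bits.
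\end{enumerate}
If $\varphi$ is semialgebraic, $\Lambda$ consists of algebraic numbers. For logit, one can take $\Lambda\subset\Q$ and $W=2$, and $X$ is a box in (i) and (iii).
\end{theorem}

The reductions never compute with the elements of $\Lambda$. They only write their names.

\begin{proof}
Let $\Lambda$ consist of $0$ and the constants of the three blocks. Take $Q$ and $Q'$ from Lemma~\ref{lem:quartic}.

(i) We use one attribute for each variable of $Q$, and set
\begin{equation}\label{eq:X}
X=\{x:\ x_w=\bar x+d_w\,\xi\ \text{ for all }w\in[W],\ \ \|\xi\|\leq\delta\}.
\end{equation}
All entries of $\bar x$ equal a fixed integer, large enough for the prices, reservation bills and costs to be positive. Since $|d_w|=1$ for some $w$, the vector $\xi$ is read off from $x$, and $X$ has an explicit linear description.

Let a segment have, for every contract, the coefficient vector of $i\ell_j$ as its consumption $E_{sw}$, and let $R_{sw}=\langle E_{sw},\bar x\rangle-V^\circ_w$. Its disutilities are $V^\circ+i\ell_j(\xi)d$. We can therefore include, for each term of~\eqref{eq:powers}, a block with argument $\ell_j(\xi)$ and weight $|c_j|$. We choose $g_+$ or $g_-$ according to the sign of $c_j$. By Lemma~\ref{lem:block}, the total profit $F(\xi)$ satisfies
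\begin{equation}\label{eq:sandwich}
Q(\xi)-A\|\xi\|^6\leq F(\xi)\leq Q(\xi)-\|\xi\|^6,\qquad A=3\cdot4^6\sum_j|c_j| .
\end{equation}
Let $v$ be the maximum of $F$. If the system is infeasible, then $v=0$. If it is feasible, then $F(r\xi^*)\geq b^2r^4-Ar^6$ for $0<r\leq\delta$. Now $\log A$ is at most polynomial in $L$ and $m$, whereas $\log_2(1/b)=2^{m+1}$. So we can choose $m$ polynomial in $L$ with $b^2\leq\min\{\delta,1/(2A)\}$. Taking $r=b^2$ gives $v\geq b^{10}/2>0$.

(ii) Build $F'$ from $Q'$ in the same way. Its maximum $v'$ satisfies $0<v'\leq4b^{16}$. Hence $v>v'$ if the system is feasible, and $v<v'$ otherwise. In~\eqref{eq:X}, replace $\xi$ by the vector $(\xi,\xi',\tau,-\tau)$, subject to
\[
|\tau|\leq\delta,\qquad\|\xi\|\leq(\delta+\tau)/2,\qquad\|\xi'\|\leq(\delta-\tau)/2 .
\]
Keep the blocks of $F$ and $F'$, and add two blocks $g_0$ with arguments $\tau$ and $-\tau$. The profit is $F(\xi)+F'(\xi')+G(\tau)$, where $G(\tau)=g_0(\tau)+g_0(-\tau)$. The function $G$ is even and convex, with $G(0)=0$ and $G(\delta)\geq\delta^2$. The best profit is $G(\delta)+v$ when $\tau=\delta$, and $G(\delta)+v'$ when $\tau=-\delta$.

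Let $-\delta<\tau\leq0$ and $r=\delta+\tau$. Convexity gives $G(\tau)\leq G(\delta)-r\delta$, while $F(\xi)\leq4b^2(r/2)^4<r\delta$. So the profit is less than $G(\delta)+v'$. Likewise, it is less than $G(\delta)+v$ when $0\leq\tau<\delta$. Thus all optimal menus have $\tau=\delta$ if the system is feasible, and $\tau=-\delta$ otherwise. Any vector at distance less than $\delta$ from an optimal menu reveals this sign.

(iii) Use the instance of (i) for a fixed feasible system. By~\eqref{eq:sandwich} and Lemma~\ref{lem:quartic}(i), $F(\xi)>0$ implies $0<\|\xi\|<2b$. Some price then differs from an integer by a nonzero amount less than $2b$. Its denominator exceeds $1/(2b)\geq2^{2^m}$.

If $\varphi$ is semialgebraic, so are $\eta$ and $\gamma$, and their derivatives at $0$ are algebraic. For logit, take $W=2$, $w^*=1$, $V^\circ=0$ and $d=(1,0)$, so that~\eqref{eq:X} is a box. Then $\eta(t)=1/(1+2e^t)$ and $\gamma(t)=t\eta(t)$. The derivatives of $\eta$ at $0$, of orders $0$ to $6$, are
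\[
\tfrac13,\quad-\tfrac29,\quad\tfrac2{27},\quad\tfrac2{27},\quad-\tfrac{10}{81},\quad-\tfrac{14}{243},\quad\tfrac{98}{243}.
\]
They are rational and nonzero.
\end{proof}

\begin{corol}[Dichotomy]\label{cor:dich}
Let $\varphi$ be continuous, strictly convex and semialgebraic. If $\varphi$ is piecewise quadratic, \textsc{Exceed} is in NP over every fixed real number field. Otherwise, it is $\ER$-complete over some fixed real number field.
\end{corol}
\begin{proof}
In the first case, the coefficients and breakpoints of $\varphi$ can be taken algebraic. We adjoin them to the field and apply Proposition~\ref{prop:np}. In the second case, Theorem~\ref{thm:main} gives hardness over $\Q(\Lambda)$. For membership, extend $\varphi$ by $+\infty$ outside $[0,1]$. The graph of $\partial\varphi$ is a fixed semialgebraic set, so~\eqref{eq:kkt} expresses \textsc{Exceed} as an existential sentence of polynomial size.
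\end{proof}

The proof of Proposition~\ref{prop:np} applies to any bounded QPCC with rational data, and to any bounded, linearly constrained mixed-binary quadratic program with rational data. Unless $\NP=\ER$, no polynomial-time algorithm transforms a logit instance into such a program with the same optimal value.

\begin{remark}
Parts (i)--(iii) of Theorem~\ref{thm:main} use only the conclusion of Proposition~\ref{prop:rigid}. They hold for any continuous response map that, on some ball, is smooth and is not a polynomial of degree at most $5$. Choice probabilities are bounded, so this includes all nonconstant analytic responses on $\R^W$, such as probit and nested logit.
\end{remark}

\section{Application to Unconstrained Mixed Logit}\label{sec:logit}

\subsection{Instance definition}
The blocks of Section~\ref{sec:class} use costs to cancel terms of low order, and they use $X$ to keep the prices close to $\bar x$. We now dispense with both. We take $H=1$, $E_{sw}=1$ and $C_{sw}=0$, and we write the prices as $x_w=\bar p+h_w$. Here $\bar p$ is a reference price and $h\in\R^W$ is free. The revenue is
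\begin{equation}\label{eq:mmnl}
\pi(h)=\sum_s\rho_s\,r_{a_s}(h),\qquad
r_a(h)=\frac{\sum_w(\bar p+h_w)\,a_we^{-h_w}}{1+\sum_wa_we^{-h_w}} .
\end{equation}
In this section a segment is specified by the rational numbers $a_{sw}=e^{R_{sw}-\bar p}$, or equivalently by its choice probabilities at the reference price. We set $a_{sw}=0$ if it does not consider product $w$. A \emph{population} is a finite weighted list of such segments, each of which considers at most two products. Note that $r_a\leq\bar p+\sum_wa_w$ everywhere.

For $\varepsilon\in[0,1]$ and $a\neq0$, we define
\[
Y_a^\varepsilon(h)=\frac{\sum_w(1+\varepsilon h_w)\,a_we^{-h_w}}{1+\sum_wa_we^{-h_w}},
\qquad
Z_a^\varepsilon(h)=\frac{\sum_wh_w\,a_we^{-h_w}-1}{\varepsilon+\sum_wa_we^{-h_w}} .
\]
When $\varepsilon=1/\bar p$, we have $Y_a^\varepsilon=\varepsilon\,r_a$ and $Z_a^\varepsilon=r_{\bar pa}-\bar p$. Nonnegative combinations of these functions are therefore revenues, up to an additive constant. The first family describes customers who hesitate at the price $\bar p$, and the second describes customers who almost always buy. In one variable,
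\begin{equation}\label{eq:unif}
Y_a^\varepsilon(h)\leq1+a,\qquad
Z_a^\varepsilon(h)=\frac{h-e^h/a}{1+\varepsilon e^h/a}\leq\max\{0,\log a\}.
\end{equation}

\subsection{Populations with prescribed Taylor expansions}
Let $k\in\{1,2\}$, and let $\Gamma\subset\R^k$ be a product of $k$ sets, each equal to $\{0\}$ or $\{0,1\}$. For a smooth function $g$, let $\jet(g)$ be the list of the derivatives of $g-g(0)$, of orders $0$ to $5$, at the points of $\Gamma$. These lists form a finite-dimensional space $J$. We put $\K_\Gamma=\Q$ if $\Gamma$ is reduced to the origin, and $\K_\Gamma=\Q(e)$ otherwise. For rational $a$ and $\varepsilon$, the jets of $Y_a^\varepsilon$ and $Z_a^\varepsilon$ have entries in $\K_\Gamma$.

The next lemma shows that the positivity of the weights is no obstacle when $\bar p$ is large.

\begin{lemma}[Positive spanning]\label{lem:span}
There are a finite set of rational vectors $a$ and a constant $C$ with the following property. For every small enough rational $\varepsilon>0$, each $z\in J$ with entries in $\K_\Gamma$ is the jet of a combination of the corresponding functions $Y_a^\varepsilon$ and $Z_a^\varepsilon$, with nonnegative coefficients in $\K_\Gamma$ of sum at most $C\|z\|$.
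\end{lemma}
\begin{proof}
We first show that the jets of all the functions $Y_a^0$ and $Z_a^0$ generate $J$ as a convex cone. Let $\lambda$ be a linear form on $J$ that is nonnegative on them. It suffices to prove that $\lambda=0$. We view $\lambda$ as a distribution supported on $\Gamma$ that vanishes on constants.

We treat $k=1$ before $k=2$. When $k=2$, we thus know that $\lambda$ vanishes on all functions of a single variable. Let $\partial=\partial_1\cdots\partial_k$. In both cases $\lambda$ vanishes on the kernel of $\partial$, so
\[
\lambda(g)=\tilde\lambda(\partial g).
\]
Here $\tilde\lambda$ is the compactly supported distribution that applies $\lambda$ to the iterated primitive taken from the origin.

Since $\lambda(Z^0_{ta})\geq0$ for all $t>0$, the form $\lambda$ is nonnegative on the limit of $Z^0_{ta}$ as $t\to\infty$. For $k=1$ this limit is the function $h$, so $\tilde\lambda(1)\geq0$. For $k=2$ it is
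\[
g_v(h)=h_2+\theta\,\sigma(v-\theta),\qquad\theta=h_1-h_2,\quad v=\log(a_1/a_2).
\]
We have $\partial g_v=2\sigma'(v-\theta)-\theta\sigma''(v-\theta)$, whose integral over $v\in\R$ is $2$. Again $\tilde\lambda(1)\geq0$.

Next, for $a_w=e^{v_w}$, a direct computation gives $\partial Y_a^0(h)=-p_k(v-h)$, where
\[
p_1=\sigma',\qquad p_2(v)=\frac{2e^{v_1+v_2}}{(1+e^{v_1}+e^{v_2})^3}.
\]
These are probability densities that decay exponentially, with all their derivatives. Hence $(\tilde\lambda*p_k)(v)=-\lambda(Y_a^0)\leq0$ for all $v$, while the integral of $\tilde\lambda*p_k$ is $\tilde\lambda(1)\geq0$. It follows that $\tilde\lambda*p_k=0$. The Fourier transform of $p_k$ is nonzero near the origin, and that of $\tilde\lambda$ is entire. So $\tilde\lambda=0$, and $\lambda=0$.

Consequently, finitely many of these jets have $0$ in the interior of their convex hull. This hull still contains a ball of fixed rational radius $r$ after the vectors $a$ are moved to nearby rational ones, and $0$ is replaced by any small $\varepsilon$. For $z\neq0$, the vector $rz/\|z\|$ is then a convex combination of the jets. The coefficients can be taken in $\K_\Gamma$, because a system of linear inequalities over a subfield of $\R$ that has a real solution has one in the subfield.
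\end{proof}

We also need a substitute for the price bounds. For $\Gamma=\{0\}$ or $\Gamma=\{0,1\}$, let
\[
D_\Gamma(h)=\min\{1,\dist(h,\Gamma)\}^6,\qquad h\in\R .
\]

\begin{lemma}[Confinement]\label{lem:conf}
For every large enough integer $\bar p$, there is a one-product population, with weights in $\K_\Gamma$, whose revenue $u$ satisfies $\jet(u)=0$ and $u(h)-u(0)\leq-D_\Gamma(h)$ for all $h\in\R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conf}.
\end{proof}

We now fix an integer $\bar p$ for which both lemmas hold, with $\varepsilon=1/\bar p$, for all the finitely many choices of $\Gamma$. We denote by $\tilde h$ the coordinatewise projection of $h$ on $[-2,2]^W$.

\begin{prop}[Realization]\label{prop:real}
Let $f\in\Q[h_1,\dots,h_W]$ have degree at most $4$, no constant term, and at most two variables in each monomial. Let $\|f\|_1$ be the sum of the absolute values of its coefficients. Let each $\Gamma_w$ be $\{0\}$ or $\{0,1\}$, put $D(h)=\sum_wD_{\Gamma_w}(h_w)$, and let $M\geq0$ be rational. One can construct in polynomial time a population such that
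\begin{align}
\pi(h)-\pi(0)&\leq f(\tilde h)-M\,D(h)&&\text{for all }h\in\R^W,\label{eq:up}\\
\pi(h)-\pi(0)&\geq f(h)-C'(M+\|f\|_1)\,D(h)&&\text{for all }h\in[-2,2]^W,\label{eq:down}
\end{align}
where $C'$ is an absolute constant. The weights lie in $\Q(e)$, and they are rational if every $\Gamma_w$ is $\{0\}$.
\end{prop}
\begin{proof}
Let $q$ be a monomial of $f$, with its coefficient replaced by its sign. Let $T$ be its set of variables, and put $D_T=\sum_{w\in T}D_{\Gamma_w}(h_w)$. Lemma~\ref{lem:span} gives a population whose revenue $g$ has the same jet as $q$ on $\prod_{w\in T}\Gamma_w$.

By Taylor's formula, $|g-g(0)-q|\leq CD_T$ on $[-2,2]^T$, for some integer $C$. Outside this set, $D_T\geq1$ and $g$ is bounded above. After increasing $C$, we get $g(h)-g(0)\leq q(\tilde h)+CD_T$ everywhere. Up to renaming the variables there are finitely many cases, so these populations and the constant $C$ are fixed once and for all.

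Add up these populations, each weighted by the absolute value of its coefficient in $f$. For each product, add the population of Lemma~\ref{lem:conf} with weight $M+C\|f\|_1$. This gives~\eqref{eq:up}. Since $\jet(u)=0$, the difference $u-u(0)$ is bounded below on $[-2,2]$ by a constant multiple of $-D_\Gamma$. This gives~\eqref{eq:down}.
\end{proof}

\subsection{Hardness of mixed logit pricing}

\begin{theorem}\label{thm:logit}
There is an integer $\bar p$ such that the following holds for the unconstrained maximization of~\eqref{eq:mmnl}, with rational $a_{sw}$ and at most two products per segment.
\begin{enumerate}
\item With rational weights, it is $\ER$-hard to decide whether some price vector earns more than the uniform price $\bar p$. This holds even under the promise that the uniform price is either the unique global maximizer or not a local maximizer.
\item With weights in $\Q(e)$, the problem $\frac13$-\textsc{Locate} is $\ER$-hard.
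\item For all large $m$, there is an instance with rational weights, of size polynomial in $m$, in which the uniform price is not optimal and every better rational price vector has at least $2^m$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use one product for each variable of $Q$ and one for each term of~\eqref{eq:powers}. We write $h=(\xi,t)$ accordingly, and set
\[
f(h)=\sum_j\Bigl(c_jt_j^4-|c_j|\bigl(t_j-\ell_j(\xi)\bigr)^2\Bigr).
\]
Each monomial of $f$ has at most two variables. For real numbers $t$ and $\ell$,
\[
|t^4-\ell^4|\leq4|t-\ell|\max\{|t|,|\ell|\}^3\leq(t-\ell)^2+4\max\{|t|,|\ell|\}^6 .
\]
Hence $f(h)\leq Q(\xi)+M_0\|h\|^6$, with $M_0=4^7\sum_j|c_j|$. Apply Proposition~\ref{prop:real} with all $\Gamma_w=\{0\}$ and $M=64M_0+1$. Since $\|\tilde h\|^6\leq64D(h)$, we obtain
\begin{equation}\label{eq:final}
\pi(h)-\pi(0)\leq Q(\tilde\xi)-D(h)\qquad\text{for all }h .
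\end{equation}
If the system is infeasible, $h=0$ is therefore the unique global maximizer. If it is feasible, take $\xi=r\xi^*$ and $t_j=\ell_j(\xi)$, with $0<r\leq1/4$. By~\eqref{eq:down},
\begin{equation}\label{eq:gain}
\pi(h)-\pi(0)\geq b^2r^4-Ar^6,
\end{equation}
where $\log A$ is at most polynomial in $L$ and $m$. This is positive for all small $r$, so $h=0$ is not a local maximizer.

(ii) Build $f'(h')$ from $Q'$ in the same way, and let $M_0$ be the larger of the two constants. Add one more product, with price $\bar p+\tau$ and $\Gamma_\tau=\{0,1\}$. Apply Proposition~\ref{prop:real}, with $M=64M_0+1$, to
\[
f(h)+f'(h')-\tau^2|\xi|^2-(1-\tau)^2|\xi'|^2 .
\]
The gain $G$ over the uniform price satisfies
\[
G\leq\bigl[Q(\tilde\xi)-\tilde\tau^2|\tilde\xi|^2\bigr]+\bigl[Q'(\tilde\xi')-(1-\tilde\tau)^2|\tilde\xi'|^2\bigr]-D(h,h',\tau).
\]
By Lemma~\ref{lem:quartic}, $Q(\tilde\xi)\leq16b^2|\tilde\xi|^2\leq|\tilde\xi|^2/4$, and the same holds for $Q'$. Therefore
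\[
G\leq64b^{16}-D\quad\text{if }\tau\geq\tfrac12,
\qquad
G\leq Q(\tilde\xi)-D\leq64b^2-D\quad\text{if }\tau\leq\tfrac12 .
\]
In particular, $G<0$ outside a compact set, so the maximum is attained. It is positive: take $\tau=1$, $h=0$ and a small $h'$ as in~\eqref{eq:gain}. At an optimum we thus have $D\leq64b^2$. For large $m$, this puts $\tau$ within $1/8$ of $0$ or of $1$.

If the system is infeasible, then $G\leq0$ whenever $\tau\leq1/2$, so every optimum has $\tau\geq7/8$. If it is feasible, the bound~\eqref{eq:gain} holds at $\tau=0$ and $h'=0$, with a new constant $A$ of the same kind. Choose $m$ polynomial in $L$ with $Ab^2\leq1/2$. Then $r=b^2$ gives $G\geq b^{10}/2>64b^{16}$, so every optimum has $\tau\leq1/8$. An error of less than $1/3$ cannot confuse the two cases.

(iii) Use the instance of (i) for a fixed feasible system. If $\pi(h)>\pi(0)$, then~\eqref{eq:final} gives $D(h)<4b^2\|\tilde h\|^4\leq64b^2<1$. So $\|h\|<1$, and $\|h\|^6<4b^2\|h\|^4$. Thus $0<\|h\|<2b$, and we conclude as in Theorem~\ref{thm:main}(iii).
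\end{proof}

\section{Conclusion}
Among separable, piecewise smooth regularizers, the piecewise quadratic ones occupy a special place. With data in a fixed number field they keep exact pricing in NP, while every other one makes it $\ER$-hard once finitely many constants are allowed in the costs. For logit, the hardness persists without costs or constraints. This gives a complexity-theoretic basis to the preference of Jacquet et al.\ (2021) for the quadratic model when exact optimality is required.

Our instances are deliberately degenerate, and we make no claim about randomly perturbed data. We also leave two questions open. The first is whether the constants of Corollary~\ref{cor:dich} can always be taken rational. The second is to find an upper bound for logit: the exponential function prevents the membership argument of Corollary~\ref{cor:dich}, and we do not know whether \textsc{Exceed} is in $\ER$ in that case.

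\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bienstock, D., Del Pia, A., \& Hildebrand, R. (2023). Complexity, exactness, and rationality in polynomial optimization. \emph{Mathematical Programming}, 197.
\item Blondel, M., Martins, A. F. T., \& Niculae, V. (2020). Learning with Fenchel--Young losses. \emph{Journal of Machine Learning Research}, 21.
\item Bulaich Mehamdi, A., van Ackooij, W., Brotcorne, L., Gaubert, S., \& Jacquet, Q. (2026). Joint design of time-of-use schedules and price levels: a bilevel model with client participation and load flexibility. arXiv:2609.15496.
\item Canny, J. (1988). Some algebraic and geometric computations in PSPACE. In \emph{Proceedings of STOC}.
\item Etessami, K., \& Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6).
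\item Fudenberg, D., Iijima, R., \& Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. \emph{Econometrica}, 83(6).
\item Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., \& McSherry, F. (2005). On profit-maximizing envy-free pricing. In \emph{Proceedings of SODA}.
\item Hanson, W., \& Martin, K. (1996). Optimizing multinomial logit profit functions. \emph{Management Science}, 42(7).
\item Jacquet, Q., van Ackooij, W., Alasseur, C., \& Gaubert, S. (2021). Quadratic regularization of bilevel pricing problems and application to electricity retail markets. arXiv:2110.02765.
\item Jeronimo, G., Perrucci, D., \& Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM Journal on Optimization}, 23(1).
\item Li, H., \& Huh, W. T. (2011). Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. \emph{Manufacturing \& Service Operations Management}, 13(4).
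\item Li, H., Webster, S., Mason, N., \& Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. \emph{Manufacturing \& Service Operations Management}, 21(1).
\item Miltzow, T., \& Schmiermann, R. F. (2024). On classifying continuous constraint satisfaction problems. \emph{TheoretiCS}, 3.
\item Murty, K. G., \& Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39.
\item OpenAI (2026). Existential--universal real sentences in the counting hierarchy. Preprint, \texttt{github.com/openai/math}.
\item Pham, H. G., \& Mai, T. (2026). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.
\item Schaefer, M. (2013). Realizability of graphs and linkages. In \emph{Thirty Essays on Geometric Graph Theory}. Springer.
\item Schaefer, M., \& \v{S}tefankovi\v{c}, D. (2024). Beyond the existential theory of the reals. \emph{Theory of Computing Systems}, 68.
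\item van de Geer, R., \& den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. \emph{Management Science}, 68(10).
\item Vavasis, S. A. (1990). Quadratic programming is in NP. \emph{Information Processing Letters}, 36(2).
\item Zhu, H., He, T., \& Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.
\end{list}
\endgroup

\appendix

\section{Proof of Lemma~\ref{lem:quartic}}\label{app:quartic}
Let $\xi=(\omega,z_0,\dots,z_{m+1})$ and
\begin{multline*}
Q(\xi)=z_0^2z_m^2-\sum_iq_i(\omega)^2
-256\Bigl[\bigl(|\omega|^2-z_0^2\bigr)^2+\Bigl(\sum_{i=1}^{m+1}z_i^2-z_0^2\Bigr)^2\\
+\Bigl(z_0z_1-\frac{z_0^2}{16}\Bigr)^2+\sum_{i=1}^{m-1}\bigl(z_0z_{i+1}-z_i^2\bigr)^2\Bigr].
\end{multline*}
Put $b_i=2^{-2^{i+1}}$, so that $b_1=1/16$, $b_{i+1}=b_i^2$ and $b_m=b$.

If the system is feasible, let $\omega$ be a solution with $|\omega|=1$. Take $z_0=1$, $z_i=b_i$ for $i\in[m]$, and $z_{m+1}=(1-\sum_{i\in[m]}b_i^2)^{1/2}$. This point $\xi^*$ satisfies $\|\xi^*\|=1$ and $Q(\xi^*)=b^2$.

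Now let $\xi$ be any point with $Q(\xi)>0$. Then $z_0\neq0$, and by homogeneity we may assume that $z_0=1$. Each of the expressions squared inside the bracket has absolute value less than $\epsilon:=|z_m|/16$. The second one gives $z_m^2-1<|z_m|/16$, so $|z_m|<2$ and $\epsilon<1/8$.

We claim that $|z_i|\leq b_i+2\epsilon$ for $i\in[m]$. This holds for $i=1$, and by induction
\[
|z_{i+1}|\leq(b_i+2\epsilon)^2+\epsilon=b_{i+1}+\epsilon\,(4b_i+4\epsilon+1)\leq b_{i+1}+2\epsilon .
\]
For $i=m$ we get $|z_m|\leq b+|z_m|/8$, so $|z_m|\leq2b$. Hence $Q(\xi)\leq4b^2z_0^4$, which proves (i).

At the same point, $\sum_iq_i(\omega)^2<4b^2$ and $|\omega|^2>1/2$. Therefore
\[
\sum_iq_i(\omega/|\omega|)^2<16b^2\leq2^{-2^m}.
\]
By~\eqref{eq:sep}, the system is feasible. This completes the proof of (ii).

For (iii), let $Q'$ be the same form for the empty system in one variable, with $m+3$ in place of $m$. It remains to note that $b_{m+3}^2=b^{16}$. \qed

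\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
The target function is
\[
B(z)=1-\prod_{c\in\Gamma}\tanh^6\Bigl(\frac{z-c}{4}\Bigr).
\]
On the real line, $0\leq B\leq1$, the value $1$ is taken exactly on $\Gamma$, and $B\to0$ at infinity. Moreover, $\jet(B)=0$ and $B^{(6)}<0$ on $\Gamma$.

Say that a function $u$ is \emph{$\nu$-close} if, after a constant is added to it,
\[
\|u-B\|_{C^6[-2,2]}\leq\nu\qquad\text{and}\qquad u\leq B+\nu\ \text{ on }\R .
\]
If $\nu$ is small enough, every $\nu$-close function with $\jet(u)=0$ satisfies $u-u(0)\leq-cD_\Gamma$ for some $c>0$. Indeed, on a fixed neighborhood of $\Gamma$, the derivative $u^{(6)}$ is negative and bounded away from $0$, and Taylor's formula applies. Outside this neighborhood, $B$ is bounded away from $1$, while $u(0)\geq1-\nu$. It therefore suffices to construct such a revenue, and then to multiply the weights by an integer larger than $1/c$.

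\emph{Step 1: a signed mixture.} We use a form of the Stieltjes inversion formula. The function $B$ is holomorphic on a neighborhood of the strip $|\operatorname{Im}z|\leq\pi$, and it decays exponentially in the strip. For real $h$, the kernel $1/(1-e^{h-z})$ has a single pole there, at $z=h$, with residue $1$. At $z=v\pm i\pi$ it equals $\sigma(v-h)=Y^0_{e^v}(h)$. The residue theorem gives
\[
B(h)=\int_\R\sigma(v-h)\,\kappa(v)\,dv,\qquad\kappa(v)=-\frac1\pi\operatorname{Im}B(v+i\pi).
\]
The function $\kappa$ is continuous, bounded and integrable.

\emph{Step 2: a positive mixture.} Let $N\geq\sup|\kappa|$ be an integer, and for $T>0$ set
\[
U_T(h)=N\,Z^0_{e^T}(h)+\int_{-T}^T\bigl(N+\kappa(v)\bigr)\,Y^0_{e^v}(h)\,dv-NT .
\]
All the weights are now nonnegative. Since $Z^0_{e^T}(h)=h-e^{h-T}$, integrating $\sigma$ gives
\[
U_T(h)=\int_{-T}^T\sigma(v-h)\kappa(v)\,dv-N\Bigl[e^{h-T}-\log\bigl(1+e^{h-T}\bigr)+\log\bigl(1+e^{-h-T}\bigr)\Bigr].
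\]
As $T\to\infty$, the integral and its derivatives converge uniformly to those of $B$. The bracket is nonnegative, and it tends to $0$ in $C^6[-2,2]$. Given $\nu>0$, we can thus fix $T$ such that $U_T$ is $\nu$-close.

\emph{Step 3: a finite population.} In the definition of $U_T$, replace the integral by a Riemann sum, the weights and the parameters $a$ by nearby nonnegative rationals, and the superscript $0$ by $\varepsilon=1/\bar p$. As these approximations are refined and $\varepsilon\to0$, the resulting function converges to $U_T$ in $C^6$ on compact sets.

It remains to control the tails. By~\eqref{eq:unif}, the sum of the terms $Y$ is bounded above by a constant that depends only on $T$. The term $Z$ tends to $-\infty$ as $|h|\to\infty$ and $\varepsilon\to0$ jointly, uniformly for $a$ near $e^T$. So, for small $\varepsilon$, the function is negative outside a fixed compact set, and there it lies below $B$. Hence one fixed discretization is $2\nu$-close for all large integers $\bar p$.

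\emph{Step 4: exact cancellation.} The jet of this function has entries in $\K_\Gamma$ and norm $O(\nu)$. By Lemma~\ref{lem:span} with $k=1$, it can be cancelled by adding functions from a fixed finite family, with total weight $O(\nu)$. Uniformly in $\varepsilon$, these functions are bounded in $C^6[-2,2]$, and by~\eqref{eq:unif} they are bounded above on $\R$. The resulting revenue has zero jet and is $O(\nu)$-close, with an absolute implied constant. Taking $\nu$ small ends the proof. \qed

\end{document}
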